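\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{HMC: splitting integrators of cost \((\log d)^{5/2+o(1)}\) for analytic targets with bounded Hessian and some results on their optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many gradient evaluations per proposal Hamiltonian Monte Carlo needs when the splitting integrator may change with the dimension \(d\). The log-density is assumed to be analytic in a fixed complex strip, where the rows of its Hessian have bounded absolute sums. The target need not be Gaussian, log-concave or a product. For integration legs of fixed duration, we construct explicit integrators that use \(\mathcal O((\log d)^{5/2}(\log\log d)^2)\) evaluations and have, at stationarity, an expected acceptance rate of at least \(1-1/d\). We also exhibit targets in the class on which every splitting integrator with coefficients bounded by a fixed power of \(\log d\) needs \((\log d)^{2-o(1)}\) evaluations to keep the acceptance rate from vanishing. This bound rises to \((\log d)^{5/2-o(1)}\) if the times at which the gradient is evaluated do not cluster in some fixed part of the leg. The new integrators meet both conditions, so under those conditions the exponent \(5/2\) is optimal.
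\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, splitting integrators, expected acceptance rate, high dimension, lower bounds.}

\section{Introduction}

The cost of Hamiltonian Monte Carlo (HMC) \citep{duane,neal} is dominated by the gradient evaluations of the numerical integrator. Energy errors add up over the \(d\) components of the state, so the integration has to be refined as \(d\) grows. For products of identical distributions, leapfrog needs a number of evaluations per proposal of order \(d^{1/4}\) \citep{beskos}.

\citet{calvo} showed experimentally that a better sequence of kicks and drifts, due to \citet{blanes14}, may triple the number of accepted proposals, and that the gain increases with \(d\). \citet{blanes21} raised the factor to five. The central limit theorem of \citet{calvo} allows the integrator itself to vary with \(d\), but it is confined to Gaussian targets. This suggests the question addressed here: \emph{if the whole sequence of kicks and drifts may be chosen afresh for each \(d\), what does HMC cost on non-Gaussian targets?}

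The available answers rely on raising the order \citep{creutz}. For product targets, an integrator of fixed order \(\nu\) costs \(d^{1/(2\nu)}\), so that arbitrarily small powers of \(d\) are attainable; see \citet{dobson} for a recent account. The recursions of \citet{suzuki} and \citet{yoshida} use a number of stages exponential in \(\nu\), and optimizing \(\nu\) in the manner of \citet{berry} points to a cost \(\exp(\mathcal O(\sqrt{\log d}))\). We show that, for a large class of analytic targets, the cost lies between two powers of \(\log d\).

Section~\ref{sec:hmc} fixes the notation and defines the class: the log-density is analytic in a strip and its Hessian has bounded absolute row sums there. Section~\ref{sec:family} describes the new integrators. They sweep the same time-interval back and forth with leapfrog, changing the step-length from one sweep to the next. They are explicit, volume-preserving and time-reversible, and they use the standard accept/reject rule.

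Section~\ref{sec:upper} contains the first main result (Theorem~\ref{th:upper}). For legs of fixed duration, \(\mathcal O((\log d)^{5/2}(\log\log d)^2)\) evaluations give an expected acceptance rate of at least \(1-1/d\) at stationarity, for all targets in the class. The proof combines the change of variable of \citet{takahasi}, an iteration on shrinking strips in the style of \citet{neishtadt}, and a cancellation that plays the part of Richardson extrapolation without taking linear combinations. The cancellation is modelled on the pulse sequences of \citet{uhrig}; see also \citet{yang}.

Section~\ref{sec:lower} contains the second main result (Theorem~\ref{th:lower}). There is an explicit sequence of targets in the class on which any splitting integrator with coefficients bounded by a fixed power of \(\log d\) needs \((\log d)^{2-o(1)}\) evaluations. It needs \((\log d)^{5/2-o(1)}\) if its kicks do not cluster in some fixed subinterval of the leg, and this matches Theorem~\ref{th:upper}. No order of accuracy is assumed; the bounds follow from the acceptance rate. That energy conservation forces a symplectic map to follow the flow is an idea of \citet{ge}, and one step of our proof uses matrix products of the type introduced by \citet{potapov}.

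Several neighbouring results should be mentioned. For linear quantum evolutions, \citet{murota} have recently taken up the question of product formulas whose length is polylogarithmic in the precision. We have seen only part of that paper; we do not use it and we claim no priority for polylogarithmic length in the linear setting. \citet{lee} obtained polylogarithmic dependence on \(d\) for certain log-concave targets by collocation, without an accept/reject step. \citet{chen} and \citet{openai} study log-concave sampling under weaker smoothness assumptions, with algorithms other than standard HMC. Lower bounds of order \(\log d\) for arbitrary samplers are given by \citet{chewi} and \citet{openai}.

Some caveats are in order. The results concern the acceptance rate at stationarity, not mixing times. They are asymptotic, the constants are large, and we make no claim about efficiency in any given dimension. Targets with unbounded Hessians, among them the Cox and alkane examples of \citet{calvo}, are not covered. Finally, if the kicks may cluster everywhere, we only prove that the optimal exponent lies in \([2,5/2]\).

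\section{HMC with splitting integrators}
\label{sec:hmc}

The target is \(\pi(\theta)\propto\exp(-V(\theta))\), \(\theta\in\R^d\), the mass matrix is the identity and \(H(\theta,p)=V(\theta)+p^Tp/2\). We put \(z=(\theta,p)\) and \(f(z)=(p,-\nabla V(\theta))\), and write \(\varphi_t\) for the flow of \(f\). Throughout,
\[
\ell=\log d,
\]
and \(|\cdot|\) is the \emph{maximum} norm.

A \emph{drift} is a map \(\theta\leftarrow\theta+cp\) and a \emph{kick} is a map \(p\leftarrow p-b\nabla V(\theta)\). A \emph{splitting integrator of duration \(T\)} is a complete leg \(\Psi\) of alternating drifts and kicks with real coefficients
\[
(c_0,b_1,c_1,\dots,b_N,c_N),\qquad c_0+\dots+c_N=T.
\]
It uses \(N\) gradient evaluations. We call \(\tau_j=c_0+\dots+c_{j-1}\) the \emph{node} of the \(j\)-th kick. The map \(\Psi\) preserves volume, and it is time-reversible if the coefficients form a palindrome. The proposal \(\Psi(z)\) is accepted with probability
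\[
a=\min\big(1,\exp(-\Delta H)\big),\qquad \Delta H=H(\Psi(z))-H(z).
\]
Expectations refer to stationarity, i.e.\ to the density \(\propto\exp(-H)\).

For \(K\geq1\), let \(\mathcal A_d(K)\) be the class of targets for which \(V\) extends holomorphically to the strip \(\{\theta\in\C^d:|\im\theta|<1\}\) and satisfies there
\[
\max_i\sum_j|\partial_i\partial_jV(\theta)|\leq K.
\]
With \(K\) independent of \(d\), the class includes:
\begin{itemize}
\item Gaussians whose precision matrices have bounded absolute row sums.
\item Their perturbations by terms \(\cos\theta_i\) and \(\cos(\theta_i-\theta_j)\) on a graph of bounded degree. These targets may be multimodal.
\item Logistic regression with such a Gaussian prior, if the design matrix has absolute row sums at most \(3\) and bounded absolute column sums.
\end{itemize}

Denote by \(S_h\) the leapfrog step (kick \(h/2\), drift \(h\), kick \(h/2\)) and by \(\mathcal F\) the momentum flip. Then \(S_{-h}=S_h^{-1}=\mathcal FS_h\mathcal F\). For targets in \(\mathcal A_d(K)\), the field \(f\) is \(K\)-Lipschitz in the strip. Consequently, for real arguments,
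\begin{equation}\label{eq:lip}
\operatorname{Lip}(S_h)\leq e^{2K|h|},\qquad
\operatorname{Lip}(\varphi_t)\leq e^{K|t|},\qquad
|f(\varphi_t(z))|\leq e^{K|t|}|f(z)|.
\end{equation}

\section{A family of back-and-forth integrators}
\label{sec:family}

The parameters are an integer \(M\geq2\) and real numbers \(X\geq2\) and \(0<\delta_*\leq1/2\). The function
\[
t(x)=\frac T4\big(1+\tanh(\sinh x)\big)
\]
increases from \(0\) to \(T/2\) as \(x\) runs through \(\R\).

Given a real \(\delta\) with \(0<|\delta|\leq1\), take a grid of spacing \(|\delta|\), with any offset, and let \(x_1<\dots<x_n\) be its points in \([-X,X]\). The \emph{sweep} \(\Pi_\delta\) is the composition of the leapfrog steps that join the consecutive times
\[
0<t(x_1)<\dots<t(x_n)<T/2.
\]
Its inverse consists of the opposite steps taken in reverse order.

Set \(\phi_0=\pi/2+\pi/(4M)\) and, for \(j=1,\dots,2M-1\),
\begin{equation}\label{eq:deltas}
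\delta_j=\delta_*\Big(\cos\Big(\phi_0+\frac{j\pi}M\Big)-\cos\phi_0\Big)
=-2\delta_*\cos\frac{(2j+1)\pi}{4M}\,\sin\frac{j\pi}{2M}.
\end{equation}
The integrator is
\begin{equation}\label{eq:integrator}
\Psi=(\mathcal F\Theta^{-1}\mathcal F)\circ\Theta,\qquad
\Theta=\Pi_{\delta_{2M-1}}\circ\Pi_{\delta_{2M-2}}^{-1}\circ\dots\circ\Pi_{\delta_2}^{-1}\circ\Pi_{\delta_1}.
\end{equation}
The map \(\Theta\) crosses \([0,T/2]\) alternately forwards and backwards, and \(\mathcal F\Theta^{-1}\mathcal F\) repeats the steps of \(\Theta\) in reverse order. After merging adjacent kicks, \(\Psi\) is a palindromic splitting integrator of duration \(T\) with coefficients of modulus at most \(T\). HMC based on \(\Psi\) therefore leaves the target invariant, whether or not the target is analytic.

To count evaluations, note that the sine in \eqref{eq:deltas} is at least \(\min(j,2M-j)/M\) and the cosine has modulus at least \(|2j+1-2M|/(2M)\). One of these two bounds is always \(\geq1/4\). Hence, with absolute constants,
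\begin{equation}\label{eq:count}
D:=\sum_j\frac1{|\delta_j|}\leq\frac{CM\log M}{\delta_*},\qquad N\leq CXD.
\end{equation}

The offsets do not affect the error estimates, and we use them to keep the nodes apart. The nodes in \([T/8,3T/8]\) belong to \(\Theta\) and come from grid points in \([-1,1]\), where \(t'\) is bounded below. If the offsets are independent and uniform, the expected number of pairs of such points that lie in different grids and are within distance \(g\) is at most \(6gD^2\). Taking \(g=1/(7D^2)\), we may fix the offsets so that
\begin{equation}\label{eq:apart}
\text{the nodes in }[T/8,3T/8]\text{ are at least }cT/D^2\text{ apart},
\end{equation}
where \(c>0\) is absolute.

\section{The acceptance rate of the new integrators}
\label{sec:upper}

\begin{theorem}\label{th:upper}
Given \(K\geq1\) and \(T>0\), there are constants \(C\) and \(d_0\) with the following property. For \(d\geq d_0\), the parameters in \eqref{eq:integrator} may be chosen, depending only on \(K\), \(T\) and \(d\), so that:
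\begin{itemize}
\item The number of gradient evaluations is \(N\leq C\ell^{5/2}(\log\ell)^2\), and the nodes in \([T/8,3T/8]\) are more than \(\ell^{-6}\) apart.
\item For every target in \(\mathcal A_d(K)\), at stationarity, \(\E(a)\geq1-1/d\). Moreover \(|\Psi(z)-\varphi_T(z)|\leq d^{-3}\) with probability at least \(1-1/d\).
\end{itemize}
\end{theorem}

The last assertion shows that the proposals travel as far as those of the exact dynamics.

In this section all constants depend only on \(K\) and \(T\). We fix a target in \(\mathcal A_d(K)\), a number \(R\geq1\) and a real point \(z_0\) with \(|f(z_0)|\leq R\). The open ball in \(\C^{2d}\) with centre \(z_0\) and radius \(s\) is denoted by \(B_s\).

\subsection{A single step}

\begin{lemma}\label{le:step}
There are constants \(r\in(0,1/8]\) and \(r_0>0\) such that
\[
\Xi(t,h,z)=\varphi_{-t-h}\big(S_h(\varphi_t(z))\big)
\]
is holomorphic for \(z\in B_{4r}\), \(|h|<r_0/R\) and complex \(t\) at distance \(<r_0/R\) from \([0,T/2]\). In that domain, \(|\Xi(t,h,z)-z|\leq(R|h|/r_0)^3\).
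\end{lemma}

\emph{Proof.} Let \(r_1=e^{-KT}/2\). By Gronwall's inequality, a complex perturbation of size at most \(r_1\) of a real solution stays below \(1/2\) during a real time \(\leq T\), in either direction. Write \(t=s+t'\) with \(s\in[0,T/2]\) and \(|t'|<r_0/R\), so that
\[
\Xi=\varphi_{-s}\circ\varphi_{-t'-h}\circ S_h\circ\varphi_{t'}\circ\varphi_s.
\]
If \(4re^{KT}\leq r_1/2\), then \(\varphi_s(z)\) is within \(r_1/2\) of \(\varphi_s(z_0)\). In the unit ball around \(\varphi_s(z_0)\) we have \(|f|\leq e^{KT}R+K\). For \(r_0\) small, the three middle maps are therefore defined and move the point by less than \(r_1/2\) in total. It follows that \(|\Xi-z_0|\leq1/2\), and so \(|\Xi-z|\leq1\).

By uniqueness of solutions the result does not depend on the choice of \(s\), and it is holomorphic. Leapfrog has order two, so \(\Xi-z=\mathcal O(h^3)\), and the Schwarz lemma gives the bound. \(\square\)

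\subsection{A single sweep}

The number of steps in \(\Pi_\delta\) tends to infinity as \(\delta\to0\). Nevertheless, up to an exponentially small error, the sweep depends holomorphically on \(\delta\) in a full disc around \(0\).

\begin{lemma}\label{le:sweep}
There is a constant \(r_2\in(0,1]\) such that the following holds. Let \(Q\geq\max(R,2)\) be an integer, \(\delta_0=r_2/(RQ)\) and \(X=1+\operatorname{arsinh}Q\). There are maps \(G_\delta(z)\), holomorphic for \(|\delta|<\delta_0\), \(z\in B_{2r}\) and real for real arguments, such that
\[
G_0(z)=z,\qquad |G_\delta(z)-z|\leq\frac r{25Q}.
\]
For real \(z\) and real \(\delta\neq0\) in that domain, and for any offset,
\begin{equation}\label{eq:sweep}
|\Pi_\delta(z)-\varphi_{T/2}(G_\delta(z))|\leq Ce^{-Q}.
\end{equation}
\end{lemma}

\emph{Proof.} The function \(t(x)\) is holomorphic for \(|\im x|<\pi/2\), and \(|t'(x)|\leq Ce^{-|\re x|}\) for \(|\im x|\leq1\). Let \(\rho\leq1/2\) be a small constant multiple of \(1/R\). By Lemma~\ref{le:step}, the formula
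\[
\delta\,E(x,\delta,z)=\Xi\big(t(x),\,t(x+\delta)-t(x),\,z\big)-z
\]
defines a holomorphic function \(E\) for \(|\im x|<\rho\), \(|\delta|<\rho\), \(z\in B_{4r}\), and \(|E|\leq CR^3|\delta|^2e^{-|\re x|}\).

Put \(\beta=r/(100Q)\) and \(\rho'=\rho/(2Q)\). Since \(R\leq Q\), we may choose \(r_2\) so that \(\delta_0\leq\rho'/(8e)\) and
\[
|E|\leq\beta e^{-|\re x|}\qquad\text{for }|\delta|<\delta_0.
\]
By Cauchy's estimate, \(E\) has Lipschitz constant \((\beta/r)e^{-|\re x|}\) with respect to \(z\in B_{3r}\).

We solve approximately the difference equation \(Z(x+\delta)=Z(x)+\delta E(x,\delta,Z(x))\), taking \(u=Z'\) as the unknown. Write \(\bar u(x)=\int_0^1u(x+s\delta)\,ds\). Starting from \(u_0=0\), define for \(0\leq k\leq Q\)
\[
Z_k(x)=z+\int_{-\infty}^0u_k(x+s)\,ds,\qquad
u_{k+1}(x)=u_k(x)-\bar u_k(x)+E(x,\delta,Z_k(x)).
\]
Let \(\|u\|_k\) be the supremum of \(e^{|\re x|}|u(x)|\) over \(|\im x|<\rho-k\rho'\). Cauchy's estimate on discs of radius \(\rho'/2\) gives
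\[
\|u-\bar u\|_{k+1}\leq\frac{2e|\delta|}{\rho'}\|u\|_k\leq\frac14\|u\|_k.
\]
The term \(E(x,\delta,Z_k)\) depends on \(u_k\) with Lipschitz constant \(2\beta/r\), and \(1/4+2\beta/r<1/e\). By induction,
\[
\|u_{k+1}-u_k\|_{k+1}\leq\beta e^{-k},\qquad\|u_k\|_k\leq2\beta,\qquad|Z_k-z|\leq4\beta;
\]
the last bound keeps \(Z_k\) in \(B_{3r}\). We set \(G_\delta(z)=z+\int_{\R}u_Q\). Since \(E\) vanishes at \(\delta=0\), everything is proved except \eqref{eq:sweep}.

Let the arguments now be real. We have \(Z_Q(x+\delta)-Z_Q(x)=\delta\bar u_Q(x)\), so \(Z_Q\) satisfies the difference equation with residual \(\delta(u_Q-u_{Q+1})\). For \(Y(x)=\varphi_{t(x)}(Z_Q(x))\) this gives
\begin{equation}\label{eq:residual}
\big|Y(x+\delta)-S_{t(x+\delta)-t(x)}(Y(x))\big|\leq C|\delta|e^{-Q-|x|}.
\end{equation}
If \(\delta<0\), apply the inverse leapfrog step and rename \(x\); this yields \eqref{eq:residual} with \(|\delta|\) in place of \(\delta\). The right-hand sides add up to at most \(Ce^{-Q}\) over the whole infinite grid.

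The limits of \(Y\) are \(Y(-\infty)=z\) and \(Y(+\infty)=\varphi_{T/2}(G_\delta(z))\). Since \(|f(Y)|\leq CR\), a step of length \(h\) moves \(Y\) by at most \(CRh\). By the choice of \(X\), both \(t(x_1)\) and \(T/2-t(x_n)\) are at most \(Te^{-2Q}\). Summing \eqref{eq:residual} over the two tails of the grid, we find
\[
|Y(x_1)-Y(-\infty)|+|Y(x_n)-Y(+\infty)|\leq Ce^{-Q}.
\]
The first and last steps of \(\Pi_\delta\) also cause displacements of at most \(Ce^{-Q}\). For the other steps we use \eqref{eq:residual}; by \eqref{eq:lip}, errors are amplified by at most \(e^{KT}\). This proves \eqref{eq:sweep}. \(\square\)

\subsection{Cancellation between sweeps}

\begin{lemma}\label{le:cancel}
Let \(\sigma\geq1\) be an integer with \(Q:=\sigma M\geq R\). Take \(\delta_0\) and \(X\) as in Lemma~\ref{le:sweep} and \(\delta_*=\delta_0/(2\cosh\sigma)\). Then
\[
|\Theta(z_0)-\varphi_{T/2}(z_0)|\leq CMe^{(2KT-\sigma)M},
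\]
with \(C\) independent of \(\sigma\).
\end{lemma}

\emph{Proof.} By Cauchy's estimate, \(G_\delta-\mathrm{id}\) has Lipschitz constant below \(1/2\) in \(B_{3r/2}\). So \(G_\delta\) is injective there, and the contraction principle provides an inverse on \(B_r\). The inverse is holomorphic in \((\delta,z)\), is real for real arguments, and moves points by at most \(r/(25Q)\).

For \(|\im\phi|\leq\sigma\), let \(G_{[j]}\) be the map \(G_\delta\) with \(\delta=\delta_*(\cos(\phi+j\pi/M)-\cos\phi_0)\); note that \(|\delta|<\delta_0\). Consider
\[
F(\phi)=G_{[2M-1]}\circ G_{[2M-2]}^{-1}\circ\dots\circ G_{[1]}\circ G_{[0]}^{-1}(z_0)-z_0.
\]
All intermediate points lie in \(B_r\). Thus \(F\) is holomorphic, \(2\pi\)-periodic and bounded by \(1\).

We claim that \emph{\(F\) vanishes at every zero of \(\cos M\phi\).} Let \(\phi=(2l+1)\pi/(2M)\), and let \(k\in\{1,3,\dots,2M-1\}\) be congruent to \(-2l-1\) modulo \(2M\). The cosine is even, so
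\[
G_{[j]}=G_{[k-j]}\quad(0\leq j\leq k),\qquad G_{[j]}=G_{[k+2M-j]}\quad(k<j<2M).
\]
Matching indices have opposite parity. Each of the two strings of maps therefore cancels from its middle outwards, which proves the claim.

Hence \(F(\phi)/\cos M\phi\) is holomorphic and periodic. On \(|\im\phi|=\sigma\) it is bounded by \(1/\sinh Q\). The maximum principle gives \(|F(\phi_0)|\leq1/\sinh Q\).

At \(\phi=\phi_0\) we have \(G_{[0]}=\mathrm{id}\) and \(G_{[j]}=G_{\delta_j}\) for \(j\geq1\). Let \(z_j\) be the point reached after the map with index \(j\). By \eqref{eq:sweep} and \eqref{eq:lip},
\begin{align*}
|\Pi_{\delta_j}(z_{j-1})-\varphi_{T/2}(z_j)|&\leq Ce^{-Q}\qquad(j\text{ odd}),\\
|\Pi_{\delta_j}^{-1}(\varphi_{T/2}(z_{j-1}))-z_j|&\leq Ce^{-Q}\qquad(j\text{ even}).
\end{align*}
Sweeps and their inverses are \(e^{KT}\)-Lipschitz. Therefore \(\Theta(z_0)\) is within \(CMe^{2KTM-Q}\) of \(\varphi_{T/2}(z_{2M-1})\), and \(z_{2M-1}=z_0+F(\phi_0)\). \(\square\)

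\subsection{Proof of Theorem~\ref{th:upper}}

Take \(M=\lceil\ell\rceil\), \(R=3e^{KT}\sqrt{K\ell}\) and the other parameters as in Lemma~\ref{le:cancel}, with a constant \(\sigma\) to be chosen. For large \(d\) we have \(R\leq M\leq Q\). Since \(1/\delta_*=\mathcal O(\ell^{3/2})\) and \(X=\mathcal O(\log\ell)\), the first item follows from \eqref{eq:count} and \eqref{eq:apart}.

Suppose that \(|f(z)|\leq3\sqrt{K\ell}\). Lemma~\ref{le:cancel} applies both to \(z\) and to \(z'=\mathcal F\varphi_T(z)\). Because \(\varphi_{T/2}(z')=\mathcal F\varphi_{T/2}(z)\), it gives
\[
|\mathcal F\Theta(z)-\Theta(z')|\leq CMe^{(2KT-\sigma)M}.
\]
Apply \(\mathcal F\Theta^{-1}\), whose Lipschitz constant is at most \(e^{2KTM}\). For a sufficiently large constant \(\sigma\),
\[
|\Psi(z)-\varphi_T(z)|\leq CMe^{(4KT-\sigma)M}\leq e^{-3M}\leq d^{-3}.
\]
The flow conserves \(H\), and \(|\nabla H|=|f|\leq R+K\) within unit distance of \(\varphi_T(z)\). Hence \(|\Delta H|\leq2(R+K)d^{-2}\).

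It remains to bound the probability that \(|f(z)|>3\sqrt{K\ell}\). For real \(s\),
\[
V(\theta-se_i)\leq V(\theta)-s\,\partial_iV(\theta)+Ks^2/2.
\]
Exponentiating and integrating, we obtain \(\E(\exp(s\,\partial_iV))\leq\exp(Ks^2/2)\). The components of \(p\) satisfy the same bound. By Markov's inequality and a union bound, the probability in question is at most \(4de^{-9\ell/2}=4d^{-7/2}\). Thus
\[
\E(a)\geq1-4d^{-7/2}-2(R+K)d^{-2}\geq1-1/d
\]
for large \(d\). \(\square\)

\medskip
The exponent has a simple origin. The fastest component has speed of order \(\ell^{1/2}\), a sweep needs about \(\ell\) steps for each unit of distance which that component travels, and about \(\ell\) sweeps are combined.

\section{Acceptance rate vs.\ number of gradient evaluations}
\label{sec:lower}

\begin{theorem}\label{th:lower}
For each \(\kappa\geq1\) there is a sequence of targets \(\pi_d\in\mathcal A_d(1)\) with the following property. Given \(T>0\) and an interval \(I\subset[0,T]\) of positive length, there are \(c>0\) and \(d_0\) such that, for \(d\geq d_0\), every splitting integrator of duration \(T\) with
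\[
\max_j|b_j|\leq\ell^\kappa,\qquad\max_j|c_j|\leq\ell^\kappa,\qquad\E(a)\geq\exp(-\sqrt d)\ \text{ for }\pi_d
\]
satisfies:
\begin{itemize}
\item[(i)] \(N\geq c\,\ell^2/\sqrt{\log\ell}\).
\item[(ii)] \(N\geq c\,\ell^{5/2}/(m(\log\ell)^2)\), provided that no subinterval of \(I\) of length \(\ell^{-\kappa}\) contains the nodes of more than \(m\geq1\) kicks.
\end{itemize}
\end{theorem}

A fixed formula with \(s\) kicks per time-step, run with a constant step-length \(\geq\ell^{-\kappa}\), meets the condition in (ii) with \(m=2s\). The integrators of Theorem~\ref{th:upper} meet it with \(\kappa=6\), \(I=[T/8,3T/8]\) and \(m=1\). The target is chosen before the integrator, so tuning the coefficients to the target does not avoid the bounds.

In this section \(d\) is large and constants depend only on \(\kappa\), \(T\) and \(I\). The notation \(\alpha\lesssim\alpha'\) means \(\alpha\leq\ell^C\alpha'\). We fix an integrator that satisfies the hypotheses. We may assume that \(N\leq\ell^3\), and then \(\sum|b_j|+\sum|c_j|\leq\Lambda\), where
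\[
\Lambda=\ell^{\kappa+4}.
\]
We also put
\[
\gamma=\ell^{-\kappa-11},\qquad\eta=d^{-1/50},\qquad k=\lfloor\ell/200\rfloor,\qquad\Omega=k\sqrt\ell/5.
\]

\subsection{The target}

For \(q=(x_1,x_2,y_1,y_2)\) define
\[
v(q)=\frac{e^{-\ii x_1}(y_1+\ii y_2)-1}{30\,(y_1^2+y_2^2+9)},\qquad w_n(q)=e^{\ii kx_2}v(q)^n.
\]
If \(|\im q|\leq2\) and \(s\) is the Euclidean length of \((\re y_1,\re y_2)\), then
\[
|v|\leq\frac{e^2(s+2\sqrt2)+1}{30(s^2+1)}\leq1.
\]
Let \(\Gamma\) be the uniform grid of \(\lceil\ell^{10}\rceil\) points from \(1/(2\Lambda)\) to \(1/\Lambda\). Consider the potentials on \(\R^4\)
\begin{equation}\label{eq:block}
\frac{\eta^2}2(x_1^2+x_2^2)+\frac{\omega^2}2(y_1^2+y_2^2)+\eta W(q),
\end{equation}
where \(\omega\in\Gamma\) and \(W\) is \(0\), \(\re w_n\) or \(\im w_n\) with \(0\leq n\leq\ell^3\). There are \(\mathcal O(\ell^{13})\) of them. The target \(\pi_d\) is the product of \(\lceil d/\ell^{14}\rceil\) copies of each of the corresponding distributions, completed by standard normal coordinates.

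Each \(W\) has a holomorphic extension bounded by \(e^{2k}\) for \(|\im q|<2\), and \(\eta e^{2k}\leq d^{-1/100}\). Cauchy's estimate then shows that \(\pi_d\in\mathcal A_d(1)\). Applied to \(v^n\), it also shows that on \(\R^4\) the derivatives of \(W\) of order at most three are \(\lesssim1\), uniformly in \(n\).

The coordinates \(x_1,x_2\) move almost freely and serve as clocks. The function \(v\) measures the error that the integrator makes in the oscillator \((y_1,y_2)\).

\subsection{The harmonic oscillator}

Apply the integrator to \(\ddot\zeta=-\omega^2\zeta\) with \(\zeta(0)=1\) and \(\dot\zeta(0)=\ii\omega\), and let \(\zeta_j\in\C\) be the position at the \(j\)-th kick. In the variables \((\zeta,\dot\zeta/\omega)\), a substep with coefficient \(b\) has norm at most \(1+\omega|b|\). Hence \(|\zeta_j|\leq e\) for \(\omega\leq1/\Lambda\). Define the scaled errors
\[
v_j=\frac{e^{-\ii\omega\tau_j}\zeta_j-1}{30\,(|\zeta_j|^2+9)}.
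\]
The next lemma says that many kicks are needed to pass from one accurate position to another.

\begin{lemma}\label{le:oscillator}
There are \(\omega\in\Gamma\) and \(\lambda=\ell^{-C}<1\) such that
\[
\max(|v_j|,|v_{j'}|)\geq\lambda^{j'-j}\qquad\text{whenever }j<j'\text{ and }|\tau_{j'}-\tau_j|\geq\gamma.
\]
In particular, among any \(n\) consecutive kicks, those with \(|v_j|<\lambda^n\) have nodes at mutual distances below \(\gamma\).
\end{lemma}

\emph{Proof.} We have \(\zeta_{j'}=\alpha\zeta_j+\beta\dot\zeta_j\), where \(\dot\zeta_j\) is the velocity just after the \(j\)-th kick and \(\alpha,\beta\) are real polynomials in \(\omega^2\) of degree at most \(j'-j-1\). Kicks and drifts conserve \(\im(\bar\zeta\dot\zeta)=\omega\). So \(\im(\bar\zeta_j\zeta_{j'})=\omega\beta\) is a polynomial in \(\omega\) of degree less than \(s:=2(j'-j)+1\). The function
\[
F(\omega)=\im(\bar\zeta_j\zeta_{j'})-\sin\big(\omega(\tau_{j'}-\tau_j)\big)
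\]
therefore satisfies \(|F^{(s)}|\geq\gamma^s/2\) on \([0,1/\Lambda]\).

Let \(g\) be the spacing of \(\Gamma\). If \(|F|\leq\varepsilon\) at \(s+1\) points of \(\Gamma\), the divided difference at those points gives
\[
\frac{\gamma^s}{2\,s!}\leq(s+1)\,\varepsilon\,g^{-s}.
\]
Since \(s\leq3(j'-j)\leq3\ell^3\), it follows that \(|F|\geq\ell^{-C(j'-j)}\) at all but \(s\) points of \(\Gamma\). All pairs together exclude at most \(3\ell^9\) points, so some \(\omega\in\Gamma\) is left. Finally, \(|F|\leq C\max(|v_j|,|v_{j'}|)\). \(\square\)

\medskip
From now on \(\omega\) has this value.

\subsection{A quadrature formula implied by acceptance}

\begin{lemma}\label{le:quadrature}
Let \(g(t,v)=e^{\ii\xi t}v^n\), with \(\xi\) real, \(|\xi|\leq\Omega\) and \(0\leq n\leq\ell^3\). Then
\begin{equation}\label{eq:quadrature}
\Big|\sum_{j=1}^Nb_j\,g(\tau_j,v_j)-\int_0^Tg(t,0)\,dt\Big|\lesssim d^{-1/100}.
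\end{equation}
\end{lemma}

\emph{Proof.} \emph{Step 1: the energy error of each factor is small.} Let \(\Delta\) be the energy error for one factor of \(\pi_d\). Volume preservation gives \(\E(e^{-\Delta})=1\), and hence
\[
\E(e^{-\Delta/2})=1-\tfrac12\E\big((1-e^{-\Delta/2})^2\big)\leq1.
\]
Now \(a\leq e^{-\Delta H/2}\), the factors are independent, and each potential \eqref{eq:block} occurs at least \(d/\ell^{14}\) times. The hypothesis on \(\E(a)\) thus implies, for each of these potentials,
\begin{equation}\label{eq:hellinger}
\E\big((1-e^{-\Delta/2})^2\big)\leq2\ell^{14}d^{-1/2}\lesssim\eta^{25}.
\end{equation}

Let \(z_*\in\R^8\) be the state with \(q=(0,0,1,0)\) and \(p=(\omega,\xi/k,0,\omega)\). Replace the coefficients \(\eta^2\) and \(\eta\) in \eqref{eq:block} by parameters \(\mu\in[0,\eta^2]\) and \(\mu'\in[0,\eta]\). On \(\R^4\) the Hessian has norm at most \(3/\Lambda^2\). In the variables \((q,\Lambda p)\), a substep with coefficient \(b\) then has Lipschitz constant at most \(1+3|b|/\Lambda\). So every partial composition of substeps has Jacobian \(\lesssim1\). By the chain rule, the first and second derivatives of \(\Delta\) with respect to \((z,\mu,\mu')\) are \(\lesssim1\) for \(|z-z_*|\leq1\).

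Return to the potential \eqref{eq:block}. Its normalizing constant is \(\lesssim\eta^{-2}\), and \(\exp(-(\xi/k)^2/2)\geq\eta\). The stationary density is therefore \(\gtrsim\eta^3\) for \(|z-z_*|\leq2/\ell\). Suppose that \(|\Delta|>2\eta^2\) at some point with \(|z-z_*|\leq1/\ell\). Then \(|\Delta|>\eta^2\) on a ball of volume \(\gtrsim\eta^{16}\), and the expectation in \eqref{eq:hellinger} is \(\gtrsim\eta^{4+16+3}\), a contradiction. Hence
\begin{equation}\label{eq:pointwise}
|\Delta(z)|\leq2\eta^2\qquad\text{for }|z-z_*|\leq1/\ell.
\end{equation}

\emph{Step 2: linearization.} Let \(H_0\), \(f_0\), \(\Psi^0\) and \(\Delta_0\) be the energy, field, integrator and energy error for \(\mu=\mu'=0\). Let \(\Delta_1\) be the derivative of \(\Delta\) with respect to \(\mu'\) there. Near \(z_*\),
\[
|\Delta-\Delta_0-\eta\Delta_1|\lesssim\eta^2.
\]
With \(W=0\), \eqref{eq:pointwise} gives \(|\Delta_0|\lesssim\eta^2\) on a ball of radius \(1/\ell\). Since \(\Delta_0\) is a quadratic polynomial, \(|\nabla\Delta_0(z_*)|\lesssim\eta^2\). For the other choices of \(W\), \eqref{eq:pointwise} then gives \(|\Delta_1(z_*)|\lesssim\eta\).

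Let \(\Psi_j\) be the linear symplectic map formed by the substeps of \(\Psi^0\) up to and including the \(j\)-th kick. Let \(q_0\), \(q_j\) and \(q_{\rm end}\) be the positions in \(z_*\), \(\Psi_jz_*\) and \(\Psi^0z_*\), and put \(u_j=(0,-b_j\nabla W(q_j))\). The derivative of the proposal with respect to \(\mu'\) is \(\sum_j\Psi^0\Psi_j^{-1}u_j\), and \(H_0\circ\Psi^0=H_0+\Delta_0\). Therefore
\[
\Delta_1(z_*)=W(q_{\rm end})-W(q_0)+\sum_j\nabla(H_0+\Delta_0)(z_*)\cdot\Psi_j^{-1}u_j.
\]
The terms with \(\Delta_0\) contribute \(\lesssim\eta^2\). For the others we use the symplectic form \([(q,p),(q',p')]=q\cdot p'-p\cdot q'\):
\[
\nabla H_0(z_*)\cdot\Psi_j^{-1}u_j=[f_0(z_*),\Psi_j^{-1}u_j]=[\Psi_jf_0(z_*),u_j]
=-b_j\frac d{ds}W(q_j(s))\Big|_{s=0}.
\]
Here \(q_j(s)\) is the position at the \(j\)-th kick when \(z_*\) is first moved for time \(s\) along the exact flow of \(H_0\). Its coordinates are given by
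\[
x_1=\omega(s+\tau_j),\qquad x_2=(\xi/k)(s+\tau_j),\qquad y_1+\ii y_2=e^{\ii\omega s}\zeta_j,
\]
so that \(w_n(q_j(s))=e^{\ii\xi(s+\tau_j)}v_j^n\). Combining the cases \(W=\re w_n\) and \(W=\im w_n\), with the convention \(0^0=1\), we obtain
\begin{equation}\label{eq:identity}
\Big|e^{\ii\xi T}v(q_{\rm end})^n-0^n-\ii\xi\sum_jb_je^{\ii\xi\tau_j}v_j^n\Big|\lesssim\eta.
\end{equation}

\emph{Step 3: conclusion.} The case \(\xi=0\), \(n=1\) gives \(|v(q_{\rm end})|\lesssim\eta\). For \(|\xi|\geq\sqrt\eta\), division of \eqref{eq:identity} by \(\xi\) now yields \eqref{eq:quadrature}. The remaining values of \(\xi\) follow, because the left-hand side of \eqref{eq:quadrature} has Lipschitz constant \(\lesssim1\) in \(\xi\). \(\square\)

\medskip
By linearity, \eqref{eq:quadrature} holds for sums and integrals of such functions \(g\), with the bound multiplied by the total mass of the coefficients. We finish by showing that, if \(N\) is too small, some \(g\) has a large integral and is small at all the points \((\tau_j,v_j)\). Below, \(\|P\|\) is the Euclidean norm of the coefficients of a trigonometric polynomial \(P\).

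\subsection{Proof of Theorem~\ref{th:lower}(i)}

Let \(A=\lfloor\Omega T/(2\pi)\rfloor\), which is of order \(\ell^{3/2}\), and \(n=\lceil4N/A\rceil\). (Note that \(N\geq1\) by \eqref{eq:quadrature}.) Call a kick \emph{accurate} if \(|v_j|<\lambda^n\). Split the kicks into \(\lceil N/n\rceil\leq A/2\) groups of at most \(n\) consecutive ones. In each group that contains an accurate kick, mark the node of one such kick. By Lemma~\ref{le:oscillator}, the node of every accurate kick is within \(\gamma\) of a marked node.

Let \(\mathcal E\) be the space of linear combinations of \(e^{2\pi\ii lt/T}\), \(0\leq l<A\), that vanish at the marked nodes. Its dimension is at least \(A/2\). Every \(P\in\mathcal E\) satisfies \(|P|\leq\sqrt A\,\|P\|\) on \(\R\), and \(|P(\tau_j)|\leq\gamma\Omega\sqrt A\,\|P\|\) at accurate kicks.

Since \((n+1)A/2>N\), there are \(P_0,\dots,P_n\in\mathcal E\), not all zero, with
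\begin{equation}\label{eq:vanish}
\sum_{s=0}^nv_j^sP_s(\tau_j)=0,\qquad j=1,\dots,N.
\end{equation}
Put \(\varrho=\gamma\lambda^n\). Let \(s_0\) maximize \(\varrho^s\|P_s\|\), and normalize so that \(\|P_{s_0}\|=1\). Then \(\|P_s\|\leq\varrho^{s_0-s}\) for all \(s\). Define
\[
P(t,v)=\sum_{s\geq s_0}v^{s-s_0}P_s(t),\qquad g(t,v)=P(t,v)\,\overline{P_{s_0}(t)}.
\]

If \(|v_j|\leq\varrho\), the definition gives \(\|P(\cdot,v_j)\|\leq n+1\). If \(|v_j|>\varrho\), then by \eqref{eq:vanish} the number \(P(\tau_j,v_j)\) is the value at \(\tau_j\) of \(-\sum_{s<s_0}v_j^{s-s_0}P_s\), an element of \(\mathcal E\) of norm at most \(n\varrho/|v_j|\). This norm is at most \(n\), and at most \(n\gamma\) if the kick is not accurate. In all cases \(|P(\tau_j,v_j)|\leq(n+1)\gamma\Omega\sqrt A\). Consequently
\[
\Big|\sum_jb_jg(\tau_j,v_j)\Big|\leq\Lambda(n+1)\gamma\Omega A\leq C/\ell,
\qquad\text{whereas}\qquad\int_0^Tg(t,0)\,dt=T.
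\]

The frequencies of \(g\) lie in \([-\Omega,\Omega]\) and its coefficients have total mass at most \((n+1)A\varrho^{-n}\). Lemma~\ref{le:quadrature} gives \(1\lesssim d^{-1/100}\varrho^{-n}\), that is, \(n^2\log\ell\geq c\ell\). Since \(N\geq A(n-1)/4\), assertion (i) follows. \(\square\)

\subsection{Proof of Theorem~\ref{th:lower}(ii)}

The preceding argument uses a single threshold for all the \(|v_j|\). The following lemma lets us work with their geometric mean instead.

\begin{lemma}\label{le:product}
Let \(\mathcal E\) be a complex inner product space of dimension \(A'\geq1\). For \(j\) in a finite set \(J\), let \(\psi_j\) be a linear functional on \(\mathcal E\) and \(|v_j|\leq1\). There is an \(\mathcal E\)-valued polynomial \(P\), of degree at most the cardinality of \(J\), such that
\[
\psi_j(P(v_j))=0\quad(j\in J),\qquad\max_{|v|\leq1}\|P(v)\|\leq1,\qquad\|P(0)\|\geq\prod_{j\in J}|v_j/2|^{1/A'}.
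\]
\end{lemma}

\emph{Proof.} Number the indices \(1,2,\dots\) and let \(U_0\) be the identity. Given \(U_{j-1}\), choose an orthogonal projection \(E_j\) of rank one with \(\psi_jU_{j-1}(v_j)(\mathrm{id}-E_j)=0\), and set
\[
U_j(v)=U_{j-1}(v)\Big(\mathrm{id}-E_j+\frac{v-v_j}2E_j\Big).
\]
The final product \(U\) has norm at most \(1\) for \(|v|\leq1\). It satisfies \(\psi_jU(v_j)=0\) for all \(j\), and \(|\det U(0)|=\prod|v_j/2|\). Take \(P(v)=U(v)u\), where \(u\) is a unit vector at which \(U(0)\) attains its norm. \(\square\)

\medskip
Let \(I'\) be the middle half of \(I\) and \(T'\) its length. We now take \(A=\lfloor\Omega T'/(4\pi)\rfloor\). If \(m>A/2\), then (ii) follows from (i), so assume \(m\leq A/2\). Lemma~\ref{le:oscillator} and the hypothesis on the nodes give, for \(1\leq n\leq N\),
\begin{equation}\label{eq:levels}
\#\{j:\tau_j\in I,\ |v_j|<\lambda^n\}\leq m\lceil N/n\rceil.
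\end{equation}
Let \(J\) be the set of indices with \(\tau_j\in I\) and \(|v_j|\geq\lambda^N\). Summing \eqref{eq:levels} over \(n\), we find
\begin{equation}\label{eq:logsum}
\sum_{j\in J}\log\frac2{|v_j|}\leq C\log\ell\,\Big(N+\sum_{n=1}^Nm\lceil N/n\rceil\Big)\leq CmN(\log\ell)^2.
\end{equation}

By \eqref{eq:levels}, at most \(m\) indices with \(\tau_j\in I\) lie outside \(J\). Let \(\mathcal E\) be the space of linear combinations of \(e^{2\pi\ii lt/T'}\), \(0\leq l<A\), that vanish at the corresponding nodes. Its dimension is at least \(A/2\). Apply Lemma~\ref{le:product}, with \(\psi_j\) the evaluation at \(\tau_j\). The resulting function \(P(t,v)\) vanishes at \((\tau_j,v_j)\) whenever \(\tau_j\in I\), and by \eqref{eq:logsum}
\begin{equation}\label{eq:P0}
\|P(\cdot,0)\|\geq\exp\big(-CmN(\log\ell)^2/A\big).
\end{equation}

To dispose of the nodes outside \(I\), let \(M=\lceil\ell\rceil\) and
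\[
\chi(t)=\int_{I'}\left(\frac{\sin(4(t-s)/T')}{4(t-s)/T'}\right)^{2M}ds.
\]
This function is nonnegative, at least \(T'/(8M)\) on \(I'\), and at most \(T'4^{-M}\) outside \(I\). It is the Fourier transform of a measure of total mass at most \(T'\), supported in \([-8M/T',8M/T']\subset[-\Omega/2,\Omega/2]\).

Take \(g(t,v)=\chi(t)P(t,v)\overline{P(t,0)}\). Its frequencies lie in \([-\Omega,\Omega]\) and its degree in \(v\) is at most \(N\). The coefficient of each power of \(v\) in \(P\) has norm at most \(1\), so the coefficients of \(g\) have total mass \(\lesssim1\). Furthermore,
\[
\Big|\sum_jb_jg(\tau_j,v_j)\Big|\lesssim4^{-M},\qquad
\int_0^Tg(t,0)\,dt\geq\frac{T'^2}{8M}\,\|P(\cdot,0)\|^2.
\]
Lemma~\ref{le:quadrature} gives \(\|P(\cdot,0)\|^2\lesssim d^{-1/100}\). Comparison with \eqref{eq:P0} shows that \(mN(\log\ell)^2\geq cA\ell\), which is (ii). \(\square\)

\section{Conclusions}

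For targets in \(\mathcal A_d(K)\) and legs of fixed duration, a suitable sequence of leapfrog step-lengths gives HMC a stationary acceptance rate that tends to \(100\%\), with \((\log d)^{5/2+o(1)}\) gradient evaluations per proposal. Among splitting integrators whose coefficients are bounded by a power of \(\log d\) and whose nodes do not cluster in some fixed subinterval, this is optimal up to a factor \(\mathcal O((\log\log d)^4)\). Without the condition on the nodes, \((\log d)^{2-o(1)}\) evaluations are still necessary. We do not know whether clustering the nodes throughout the leg can lower the exponent \(5/2\).

\end{document}
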